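\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}
\title{Worst-Case Performance of Whittle Index Based User Association in Dense Millimeter Wave Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study user association in a dense millimeter wave (mmWave) network with files of random size and linear holding costs, where a base station is chosen before the file size is seen. Nalavade, Kasbekar and Borkar showed that this problem is Whittle indexable when service is binomial and the load $\bar\rho$ that the entire traffic would place on the slowest base station is below one. We show that under the same hypotheses the Whittle index policy is also approximately optimal. For any number of base stations and any holding costs, its cost is at most $1/(1-\bar\rho)$ times the optimum, and at most an absolute constant times $\min\{\kappa,1/(1-\bar\rho)\}^{1/2}$ times the optimum, where $\kappa$ is a normalized third moment of the arrivals. In particular, it is within a constant factor of optimal for uniformly distributed file sizes. The exponent $1/2$ is exact if base stations may have different numbers of mini-slots, and it cannot be lowered below $1/3$ if they have the same number. When $\bar\rho$ is allowed to exceed one by any amount, the ratio is unbounded even for bounded $\kappa$, although the problem remains indexable.
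\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{illimeter} wave (mmWave) links have short range and are easily blocked, so mmWave base stations (mBSs) are deployed densely. A new user can then join any of several mBSs, and this choice affects its own delay as well as that of later users. The state space of the resulting control problem grows exponentially with the number of mBSs. The Whittle index \cite{whittle} avoids this growth: each mBS computes one number from its own queue, and the user joins the mBS whose number is least.

Nalavade, Kasbekar and Borkar \cite{nkb} applied this approach to a network with files of random size and slots made up of mini-slots. Their main theorem is that the problem is Whittle indexable if every mBS is fast enough to carry the whole traffic alone. Indexability ensures that the index policy is well defined. It does not bound the cost of that policy, which is assessed in \cite{nkb} by simulation.

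In this paper, we strengthen the indexability theorem to a performance guarantee and determine how far the guarantee extends. Let $J^W$ and $J^*$ be the average costs of the Whittle index policy and of an optimal policy. As in \cite{nkb}, buffers are infinite and policies do not see the size of the incoming file. Let $A$ be the number of packets arriving in a slot, let $\bar\rho$ be $E[A]$ divided by the smallest mean service capacity, and let $\kappa=E[A]E[A^3]/\mathrm{Var}(A)^2$. Suppose that $\bar\rho<1$, which is the hypothesis of \cite{nkb}, and that the capacity of each mBS in a slot is a sum of independent Bernoulli variables. Our main result (Theorem \ref{th:main}) is that
\begin{equation}\label{eq:main}
\frac{J^W}{J^*}\le\min\Big\{\frac1{1-\bar\rho},\;c\sqrt{\bar Q}\Big\},\qquad
\bar Q:=\min\Big\{\kappa,\frac1{1-\bar\rho}\Big\},
\end{equation}
where $c$ is an absolute constant, which we do not evaluate.

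We complement \eqref{eq:main} with three constructions (Theorem \ref{th:tight}). The order $\bar Q^{1/2}$ is attained by two mBSs having one and two mini-slots per slot. If all mBSs have the same number of mini-slots, exactly as in \cite{nkb}, the ratio can still be of order at least $\bar Q^{1/3}$. Finally, for every load in $(1,3/2]$ the ratio is unbounded, even with three mBSs and $\kappa\le38$. Indexability, on the other hand, holds at every load and for any bounded service distribution, provided that service can exceed arrivals in a slot (Theorem \ref{th:index}). Thus the load condition of \cite{nkb} is not needed for the index to exist, but it marks the boundary beyond which the index policy loses its guarantee.

Section \ref{s:rel} discusses related work, and Section \ref{s:model} sets up the model. Section \ref{s:stab} deals with stability. Sections \ref{s:dpe}--\ref{s:index} analyze a single mBS and establish indexability, and Section \ref{s:bounds} estimates the index. The guarantee is proved in Section \ref{s:perf} and the lower bounds in Section \ref{s:tight}. Section \ref{s:con} concludes.

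\section{Related Work}\label{s:rel}
Restless bandits and index policies are surveyed in \cite{review}.

We begin with work on indexability. Indices for routing single jobs to parallel queues are derived in \cite{nino,argon,ayesta,bp}, and dispatching with partially observed queues is treated in \cite{chadaga}. User association with unit arrivals is studied in \cite{singh} and, in the presence of jamming, in \cite{chine}. These papers compare the resulting policies with alternatives mainly by numerical experiments.

We next turn to performance guarantees. Under additional conditions, the Whittle index policy is asymptotically optimal as the number of arms grows \cite{ww,verloop}. Constant-factor guarantees for related index policies in other classes of restless bandits are given in \cite{gms}. Examples in other models show that the Whittle index policy can be arbitrarily poor \cite{gms,ghosh}. We know of no earlier result that gives the order of its worst-case cost ratio for routing batches to finitely many heterogeneous queues.

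The work nearest to ours is \cite{nkb}, from which we take the model, the relaxation and the policy. Several of our tools also have precedents. Monotone admission rules for random amounts of work, and the comparison of socially with individually optimal admission, appear in \cite{js}. Threshold results that do not rest on a convex value function appear in \cite{hajek} and, for all-or-nothing inventory orders, in \cite{gt}. Single-arm value functions are used as potentials in \cite{gms}. The truncated moment in Lemma \ref{l:upper} is of the kind used by Pruitt \cite{pruitt} to estimate exit times of random walks. What we add is a two-sided estimate of the index, together with potentials that multiply functions of two different queues.

\section{System Model And Problem Formulation}\label{s:model}
There are $K\ge2$ mBSs, all initially empty. At the end of slot $n$, a file of $A(n+1)\in\{0,\dots,M\}$ packets arrives, where size $0$ means that there is no user. During slot $n$, mBS $i$ can serve $D_i(n)\in\{0,\dots,L_i\}$ packets. These variables are mutually independent and their laws do not depend on $n$. Their means are $a>0$ and $d_i>0$. The queue lengths evolve as
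\[
X_i(n+1)=(X_i(n)-D_i(n))^++\mu_i(n)A(n+1),\qquad \mu_i(n)\in\{0,1\},\quad\sum_i\mu_i(n)=1 .
\]
A policy chooses $\mu(n)$ from the past, possibly at random, without seeing the $D_i(n)$ or $A(n+1)$. Given holding costs $C_i>0$, its cost is
\[
J=\limsup_{N\to\infty}\frac1N\sum_{n<N}\sum_iC_iE[X_i(n)],
\]
and $J^*$ is the infimum of $J$. Put $\rho_i=a/d_i$, $\bar\rho=\max_i\rho_i$ and $\kappa=aE[A^3]/\mathrm{Var}(A)^2$, with $\kappa=\infty$ if $A$ is constant. For non-constant $A$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:kappa}
a^2\le E[A^2]\le\sqrt\kappa\,\mathrm{Var}(A),\qquad\kappa\ge1 .
\end{equation}
We use two conditions, of which the second implies the first.
\begin{itemize}
\item[(A1)] $\Pr(D_i>A)>0$ for all $i$.
\item[(A2)] $\bar\rho<1$, and $E[(D_i-y)^+]\le d_i\Pr(D_i\ge y)$ for all $i$ and all integers $y\ge0$.
\end{itemize}
Condition (A1) is assumed throughout.

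\begin{remark}
The inequality in (A2) holds for every sum of independent Bernoulli variables: given the position of the $y$-th success, the later successes have mean at most $d_i$. Hence (A2) covers the model of \cite{nkb}, in which $D_i\sim\mathrm{Bin}(L,r_i)$ and $Lr_i>a$. Subject to $\bar\rho<1$, it also covers mBSs with several independent channels of unequal quality.
\end{remark}

In Whittle's relaxation, each mBS faces its own Markov Decision Process (MDP) with cost $Cx+\lambda(1-\mu)$ per slot, where $\lambda$ is a tax on rejection. The problem is \emph{Whittle indexable} if the set of states where rejection is optimal shrinks monotonically from all states to none as $\lambda$ increases. The \emph{Whittle index} $W_i(x)$ is the tax at which both actions are optimal in state $x$. The Whittle index policy selects an mBS with the least $W_i(X_i(n))$, breaking ties arbitrarily, and its cost is $J^W$.

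We drop the subscript $i$ when discussing one mBS, and write $\xi=A-D$. The notation $F\lesssim G$ means that $F\le cG$ for an absolute constant $c$.

\section{Stability Analysis}\label{s:stab}
The \emph{drift} of a function $\Psi$ of the queue lengths is its expected change over one slot, given the state $x$ and the action $\mu$.

\begin{lemma}\label{l:av}
Suppose $\bar\rho<1$. For every policy there is a probability law on pairs $(x,\mu)$, with expectation $\av\cdot$ and all moments finite, such that $J=\sum_i\av{C_ix_i}$ and $\av{\text{drift of }\Psi}=0$ for every $\Psi$ of polynomial growth.
\end{lemma}
\begin{IEEEproof}
By Lindley's recursion, $X_i(n)$ is stochastically smaller than $M$ plus the supremum of a random walk with steps $A-D_i$. The steps are bounded and have negative mean, so this supremum has an exponential tail. The time averages of the laws of $(X(n),\mu(n))$ are therefore tight, with uniformly bounded moments. Take a limit point along a sequence of horizons that attains $J$. The expected drifts telescope, which gives the last claim.
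\end{IEEEproof}
The lemma applies in the same way to the MDP of a single mBS.

\section{Dynamic Programming Equation}\label{s:dpe}
For a function $V$ on the non-negative integers, define
\[
PV(x)=E[V((x-D)^+)],\qquad TV(x)=E[V(x+A)],\qquad\Delta V=TV-V .
\]
The transition operator is $P$ under rejection and $PT$ under acceptance. The Dynamic Programming Equation (DPE) for the average cost $\varphi$ is
\begin{equation}\label{eq:dpe}
V(x)+\varphi=Cx+PV(x)+\min\{\lambda,f(x)\},\qquad f=P\Delta V,\qquad V(0)=0,
\end{equation}
and rejection is optimal where $f\ge\lambda$. For $\beta\in(0,1)$, the $\beta$-discounted value function $V^\beta_\lambda$ is the pointwise limit of the iterates, starting from $0$, of
\begin{equation}\label{eq:vi}
V\mapsto\hat V=Cx+\beta PV+\min\{\lambda,F\},\qquad F=\beta P\Delta V .
\end{equation}

The operators $P$ and $T$ fail to commute only because the queue can empty. Their commutator $B=PT-TP$ is given by
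\begin{equation}\label{eq:B}
BV(x)=E\big[V(A)-V\big((A-(D-x)^+)^+\big)\big].
\end{equation}
So if $V$ is non-decreasing, then $BV$ is non-negative and non-increasing. Since $\beta\Delta PV=F-\beta BV$, applying $\Delta$ to \eqref{eq:vi} yields
\begin{equation}\label{eq:key}
\Delta\hat V=Ca-\beta BV+(F-\lambda)^++T\min\{\lambda,F\}.
\end{equation}
For a solution of \eqref{eq:dpe}, the same identity holds with $\beta=1$ and $\hat V=V$.

Let $\tau(x)$ and $H(x)$ be the expected time and the expected holding cost of clearing $x$ packets when nothing is admitted. Then $\tau$ is non-decreasing, unbounded and subadditive, and
\[
P\tau(x)=\tau(x)-\ind{x>0},\qquad H(x)=Cx+PH(x)=C\sum_{j=1}^x\tau(j).
\]
Put $I=P\Delta H$ and $w=I(0)=E[H(A)]$. Under first come first served, $I(x)$ is the expected holding cost of a file admitted in state $x$. It is non-decreasing and unbounded.

\section{Structural Properties of Value Function}

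\begin{lemma}\label{l:disc}
The functions $V^\beta_\lambda$ and $\Delta V^\beta_\lambda$ are non-decreasing. For $\lambda'=\lambda+\epsilon>\lambda$, the function $U=V^\beta_{\lambda'}-V^\beta_\lambda$ is non-decreasing and satisfies $\Delta U\le\epsilon$.
\end{lemma}
\begin{IEEEproof}
We show that \eqref{eq:vi} preserves all four properties. Let $V$ and $V'$ have them, and let $U=V'-V$. The function $\hat V=Cx+\min\{\lambda+\beta PV,\beta PTV\}$ is non-decreasing, and so is each term on the right of \eqref{eq:key}.

Let $\hat U=\hat V'-\hat V$. Since $0\le F'-F\le\epsilon$, we have $(F'-\lambda')^+\le(F-\lambda)^+$ and $\min\{\lambda',F'\}\le\min\{\lambda,F\}+\epsilon$. Also $BU\ge0$. Hence \eqref{eq:key} gives $\Delta\hat U\le\epsilon$.

For $t\in[0,1]$, put $\lambda_t=\lambda+t\epsilon$ and $F_t=(1-t)F+tF'$. Integrating the derivative of $\min\{\lambda_t,F_t\}$ in $t$, we get
\[
\hat U=\int_0^1\Big[\ind{F_t<\lambda_t}\,\beta PTU+\ind{F_t\ge\lambda_t}(\epsilon+\beta PU)\Big]dt .
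\]
Both $\beta PTU$ and $\epsilon+\beta PU$ are non-decreasing, and the first is at most the second. As $x$ increases, the integrand can only switch from the first to the second. So $\hat U$ is non-decreasing.
\end{IEEEproof}

\begin{lemma}\label{l:avg}
As $\beta\uparrow1$, the pair $(V^\beta_\lambda-V^\beta_\lambda(0),(1-\beta)V^\beta_\lambda(0))$ converges to the unique solution $(V_\lambda,\varphi(\lambda))$ of \eqref{eq:dpe} for which $f_\lambda=P\Delta V_\lambda$ is non-decreasing and unbounded. Moreover:
\begin{itemize}
\item[(a)] $\varphi(\lambda)$ is the optimal average cost, and is concave and non-decreasing in $\lambda$;
\item[(b)] for $\lambda'>\lambda$, $V_{\lambda'}-V_\lambda$ is non-decreasing and $0\le f_{\lambda'}-f_\lambda\le\lambda'-\lambda$;
\item[(c)] $V_\lambda=H$ and $\varphi(\lambda)=\lambda$ for $\lambda\le w$, while $\varphi(\lambda)=f_\lambda(0)=E[V_\lambda(A)]<\lambda$ for $\lambda>w$;
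\item[(d)] $H\le V_\lambda\le H+\lambda\tau$ for $\lambda\ge0$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
For $\lambda\le0$ it is optimal always to reject, and the limit is $(H,\lambda)$. Let $\lambda>0$. Rejecting until the queue is empty shows that $0\le V^\beta_\lambda-V^\beta_\lambda(0)\le H+\lambda\tau$. Also $0\le(1-\beta)V^\beta_\lambda(0)\le\lambda$. So limit points exist, and they solve \eqref{eq:dpe}. By Lemma \ref{l:disc}, each has $f$ non-decreasing and $f\ge f_0=I$.

Let $(V,\varphi)$ and $(V',\varphi')$ be solutions with $f,f'$ non-decreasing and unbounded. Let $\pi$ accept exactly when $f'<\lambda$. From any initial state, $\pi$ keeps the queue in a finite set. Its average cost equals $\varphi'$ by the DPE for $V'$, and is at least $\varphi$ by the DPE for $V$. By symmetry, $\varphi=\varphi'$.

At $x=0$ the DPE reads $\varphi=\min\{\lambda,f(0)\}$, where $f(0)=E[V(A)]$. If $\varphi=\lambda$, then $f,f'\ge\lambda$ everywhere, which forces $V=V'=H$. Otherwise $E[V(A)]=E[V'(A)]$. Under $\pi$, the process $(V-V')(X(n))$ is a bounded submartingale. By (A1), there is almost surely a first slot $n$ with $D(n)\ge X(n)$, and the next state is $0$ or a fresh copy of $A$. Optional stopping gives $V\le V'$, and by symmetry $V=V'$. This proves uniqueness, and hence convergence.

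The policy $\pi$ attains $\varphi(\lambda)$, and no policy does better, since the upper Abel limit of the costs is at most their upper Ces\`aro limit. The rest of (a), as well as (b) and (d), passes to the limit from the discounted problem. If $\lambda\le w$, then $f_\lambda(0)\ge w\ge\lambda$, so $\varphi(\lambda)=\lambda$. Conversely, $\varphi(\lambda)=\lambda$ implies $V_\lambda=H$ and $w=f_\lambda(0)\ge\lambda$. This proves (c).
\end{IEEEproof}

\begin{remark}
Lemma 3 of \cite{nkb} asserts that $V_\lambda$ is convex. We avoid that assertion because it can fail. Take $D\sim\mathrm{Bin}(2,r)$, $A$ uniform on $\{0,2\}$, $C=1$ and $\lambda=3/2$. For $r=1$ the solution is $\varphi=1$, with $V(x)=x$ for $x\le2$ and $V(x)=V(x-2)+x+\frac12$ for $x\ge3$. Thus $V(3)-V(2)=\frac52>2=V(4)-V(3)$. By the bounds and the uniqueness in Lemma \ref{l:avg}, the solution converges to this one as $r\uparrow1$. So convexity also fails for $r<1$ close to $1$. The indexability theorem of \cite{nkb} is nevertheless true, by Theorem \ref{th:index} below.
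\end{remark}

\section{Threshold Behavior And Whittle Indexability}\label{s:index}
Since $f_\lambda$ is non-decreasing, a threshold policy is optimal. The next lemma describes the advantage of acceptance below the threshold. For $\lambda\ge w$, define
\[
\Gamma=\lambda-\varphi(\lambda),\qquad u=(\lambda-f_\lambda)^+,\qquad g=Tu+BV_\lambda-Ca .
\]
Define $G$ on all integers by $G(y)=Tu(y)$ for $y\ge1$ and $G(y)=\Gamma$ for $y\le0$. By Lemma \ref{l:avg}, $\Gamma$ is convex in $\lambda$, zero at $w$ and positive beyond $w$. So it increases strictly to infinity.

\begin{lemma}\label{l:stop}
We have $u(0)=g(0)=\Gamma$ and $u\ge Pg$, with equality wherever $f_\lambda\le\lambda$. The function $G$ is non-negative and non-increasing, and
\begin{equation}\label{eq:G}
E[G(y+\xi)]-G(y)\le Ca\,\ind{y\ge1}.
\end{equation}
If $x\ge1$ and $f_\lambda(x)\ge\lambda$, then $G(y)=0$ for $y\ge x$.
\end{lemma}
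\begin{IEEEproof}
Identity \eqref{eq:key} reads $\lambda-\Delta V_\lambda=g-(f_\lambda-\lambda)^+$. Since $\Delta V_\lambda(0)=f_\lambda(0)=\varphi(\lambda)$, we get $g(0)=u(0)=\Gamma$. Applying $P$ gives
\[
Pg=\lambda-f_\lambda+P(f_\lambda-\lambda)^+ .
\]
Monotonicity of $f_\lambda$ gives $0\le P(f_\lambda-\lambda)^+\le(f_\lambda-\lambda)^+$, which proves the claims about $Pg$. Next, $g(y^+)\ge G(y)-Ca$ for every integer $y$. Hence for $y\ge1$,
\[
G(y)\ge TPg(y)=E[g((y+\xi)^+)]\ge E[G(y+\xi)]-Ca .
\]
The remaining claims hold because $u$ is non-increasing with maximum $\Gamma$.
\end{IEEEproof}

\begin{theorem}\label{th:index}
Under (A1), the problem is Whittle indexable. For each $x$, the function $\lambda\mapsto f_\lambda(x)-\lambda$ is non-increasing and has exactly one zero, $W(x)$. The index $W$ is non-decreasing, $W(0)=w$, $W\ge I$, and
\begin{equation}\label{eq:between}
\min\{\lambda,W(x)\}\le f_\lambda(x)\le\max\{\lambda,W(x)\}.
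\end{equation}
\end{theorem}
\begin{IEEEproof}
By Lemma \ref{l:avg}, $f_\lambda(x)-\lambda$ is continuous and non-increasing in $\lambda$, and positive for $\lambda<w$. For $x=0$ its only zero is $w$. Let $x\ge1$ and $q=\Pr(\xi<0)>0$. By \eqref{eq:G}, $G(y)\ge qG(y-1)-Ca$. So if $f_\lambda(x)\ge\lambda$, then $0=G(x)\ge q^x\Gamma-xCa$. This fails for large $\lambda$, and therefore a zero exists.

Suppose that $\lambda<\lambda'$ are both zeros, and use primes for quantities at $\lambda'$. The function $e=u'-u$ is non-negative and vanishes at $x$. Let $y\le x$ be its first zero. By Lemma \ref{l:stop}, $e(y)=P(g'-g)(y)$. Also $g'-g\ge Te\ge0$ by Lemma \ref{l:avg}(b). If $\Pr(D\ge y)>0$, then $e(y)\ge\Pr(D\ge y)(\Gamma'-\Gamma)>0$. Otherwise $e(y)\ge E[e(y+\xi)]>0$, because $q>0$. Both cases contradict $e(y)=0$.

Thus rejection is optimal exactly on $\{x:W(x)\ge\lambda\}$, which proves indexability. Monotonicity of $W$ follows from that of $f_\lambda$. Comparing the taxes $\lambda$ and $W(x)$ in Lemma \ref{l:avg}(b) gives \eqref{eq:between}, and the case $\lambda=0$ gives $I\le W$.
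\end{IEEEproof}

\section{Bounds on the Whittle Index}\label{s:bounds}
We first collect some elementary estimates. Let $m=E[A(A+1)]/2$.

\begin{lemma}\label{l:basic}
Assume (A2). Then
\begin{equation}\label{eq:tau}
\tau(x)\le\frac xd+1,\quad P\tau(x)\le\frac xd,\quad I(x)\le w+\rho Cx,\quad\max\Big\{a,\frac md\Big\}\le\frac wC\le a+\frac md .
\end{equation}
Under any policy, and for any $\lambda$,
\begin{gather}
\av{Cx}=\varphi(\lambda)+\av{\mu(f_\lambda-\lambda)^+}-\av{(1-\mu)\min\{\lambda,f_\lambda\}},\label{eq:bal}\\
\av{Cx}=\av{\mu I},\qquad\av{(1-\rho\mu)Cx}\le w\av\mu.\label{eq:cons}
\end{gather}
If $S$ is the average cost of always accepting, then for $\lambda\ge w$,
\begin{equation}\label{eq:phi}
\varphi(\lambda)\le S\le\frac w{1-\rho},\qquad\varphi(\lambda)\le2\sqrt{w\lambda}.
\end{equation}
If $\rho\ge1/2$, then
\begin{equation}\label{eq:mom}
Cd\le2w,\qquad CE[A^2]\le4aw,\qquad E[D^k]\lesssim E[A^k]\quad(k=2,3).
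\end{equation}
\end{lemma}
\begin{IEEEproof}
By Wald's identity, $d\tau(x)-x$ is the expected capacity left unused in the last slot. By (A2) it lies in $[0,d]$. This gives the bounds on $\tau$, $P\tau$ and $w$. Subadditivity gives $\Delta H(y)=CE[\sum_{j=1}^A\tau(y+j)]\le w+Ca\tau(y)$, and applying $P$ bounds $I$.

Equation \eqref{eq:bal} follows from \eqref{eq:dpe} and Lemma \ref{l:av} with $\Psi=V_\lambda$. Its case $\lambda=0$, together with \eqref{eq:tau}, gives \eqref{eq:cons}. Taking $\mu\equiv1$ bounds $S$. The policy that rejects independently with probability $\epsilon=\sqrt{w/\lambda}$ has $\epsilon\av{Cx}\le w$ by \eqref{eq:cons}. Hence $\varphi(\lambda)\le w/\epsilon+\lambda\epsilon=2\sqrt{w\lambda}$.

If $\rho\ge1/2$, then $d\le2a$, and the first two bounds in \eqref{eq:mom} follow from \eqref{eq:tau}. Summing the inequality in (A2) over $y\ge1$ with weights $1$ and $y-1$ gives $E\binom D2\le d^2$ and $E\binom D3\le d^3$. The last bound follows, since $a^j\le E[A^k]$ for $1\le j\le k$.
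\end{IEEEproof}

For $t>0$, let $\eta_t(z)$ equal $0$ for $z\le0$, $z^2/(2t)$ for $0\le z\le t$, and $z-t/2$ for $z\ge t$. This function is convex and non-decreasing. Put $h(t)=E[\eta_t(|\xi|)]>0$.

\begin{lemma}\label{l:upper}
Assume (A2). Then
\[
\text{(a)}\ \ W(x)\le\frac{2w+Cx}{1-\rho}\quad(x\ge0),\qquad
\text{(b)}\ \ W(x)\le4w+\frac{6Ca(x+d)}{h(x)}\quad(x\ge1).
\]
\end{lemma}
\begin{IEEEproof}
The case $x=0$ is clear. Let $x\ge1$ and $\lambda=W(x)$, so that $G$ vanishes on $[x,\infty)$.

(a) Run a random walk with steps $\xi$ from $x$ until it is non-positive. By Wald's identity and (A2), this takes at most $(x+d)/(d-a)$ steps on average. So \eqref{eq:G} gives $\Gamma\le Ca(x+d)/(d-a)\le(Cx+w)/(1-\rho)$. Now add $\varphi(\lambda)\le w/(1-\rho)$.

(b) Write $G(y)=\sum_{k=0}^{x-1}\alpha_k\ind{y\le k}$, where $\alpha_k\ge0$ and $\sum_k\alpha_k=\Gamma$. Let $\delta(y)$ be the left side of \eqref{eq:G}, which has finite support. By (A2), $\sum_{j\ge0}\Pr(D\ge z+j)\le(1+d)\Pr(D\ge z)$ for $z\ge0$. Therefore
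\[
\sum_{y\ge x}\delta(y)=\sum_k\alpha_k\sum_{j\ge0}\Pr(D\ge x+A-k+j)\le(1+d)\delta(x).
\]
With \eqref{eq:G}, this gives $\sum_y\delta(y)^+\le Ca(x+d)$.

Let $F(z)=\eta_{3x}(z+x)$. Its increments $F(y)-F(y-1)$ lie in $[0,1]$, so
\[
Ca(x+d)\ge\sum_y(F(y)-F(y-1))\delta(y)=\sum_k\alpha_k\big(E[F(k-\xi)]-F(k)\big).
\]
For $0\le k<x$, the convex function $F$ has second derivative $1/(3x)$ on $(k-x,k+x)$. Hence $F(k+z)\ge F(k)+F'(k)z+\eta_x(|z|)/3$ for all $z$. Since $F'\ge0$ and $E[\xi]<0$, we obtain $\Gamma h(x)\le3Ca(x+d)$. Finally, \eqref{eq:phi} gives $\lambda\le\Gamma+2\sqrt{w\lambda}\le\Gamma+\lambda/2+2w$, that is, $\lambda\le4w+2\Gamma$.
\end{IEEEproof}

\begin{lemma}\label{l:lower}
(a) If (A2) holds and $\rho\ge1/2$, then $Cx\lesssim(1-\rho)W(x)+\sqrt{wW(x)}$.

(b) If $\theta>1$ and $E[\theta^{-\xi}]\le1$, then $W(x)\ge Ca\,\theta^{x-2L}$.
\end{lemma}
\begin{IEEEproof}
Let $\lambda=W(x)$. By Lemma \ref{l:stop}, $Ca=PTu-u+PBV_\lambda$ on $\{0,\dots,x\}$. Here $u$ is a non-negative combination of the functions $\ind{\cdot\le k}$, $0\le k\le x$, with total weight $\Gamma$. Also $BV_\lambda(y)\le\varphi(\lambda)\Pr(D>y)$, by \eqref{eq:B} and Lemma \ref{l:avg}(c). Average the identity over an independent random state $Y\in\{0,\dots,x\}$ with distribution function $F$. Since $(Y-D)^++A\ge Y+\xi$, we get
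\begin{equation}\label{eq:test}
Ca\le\Gamma\max_{0\le k\le x}\big(E[F(k-\xi)]-F(k)\big)+\varphi(\lambda)\Pr(Y<D+D'),
\end{equation}
where $D'$ is an independent copy of $D$.

(a) Take $F(k)=(k+1)^2/(x+1)^2$ for $0\le k\le x$. At all other integers this formula is an upper bound for $F$. So \eqref{eq:test} gives
\[
Ca\le\lambda\Big[\frac{2(d-a)}{x+1}+\frac{E[\xi^2]+4E[D^2]}{(x+1)^2}\Big].
\]
Multiply by $C(x+1)^2/a$ and put $z=C(x+1)$. By \eqref{eq:mom}, $z^2\lesssim\lambda(1-\rho)z+\lambda w$, and (a) follows.

(b) Take $F(k)=\theta^{k-x}$ for $0\le k\le x$, which again is an upper bound for $F$ elsewhere. The maximum in \eqref{eq:test} is then non-positive, and the last term is at most $\lambda\theta^{2L-x}$.
\end{IEEEproof}

Together, these two lemmas allow us to replace the index by a larger function with small drift.

\begin{lemma}\label{l:env}
Assume (A2) and $\rho\ge1/2$, and let $Q=\min\{\kappa,1/(1-\rho)\}$. There is a non-decreasing function $\sigma\ge W$ of polynomial growth such that $PT\sigma-\sigma\lesssim Ca\sqrt Q$ and, under any policy,
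\[
\av{(1-\mu)\sigma}\lesssim Q\,(w+\av{Cx}).
\]
\end{lemma}
\begin{IEEEproof}
Let $v=E[\xi^2]\ge\mathrm{Var}(A)$. Put $\gamma=Ca/v$ if $Q=\kappa$, and $\gamma=0$ otherwise. We first claim that
\begin{equation}\label{eq:Wq}
W(x)\lesssim Q(w+Cx)+\gamma x^2 .
\end{equation}
If $\gamma=0$, this is Lemma \ref{l:upper}(a). Otherwise, the bound $\eta_x(z)\ge z^2/(2x+2z)$ for $z\ge0$ and the Cauchy--Schwarz inequality give $h(x)\ge v^2/(2xv+2E|\xi|^3)$. So $a/h(x)\lesssim ax/v+\kappa$. The claim now follows from Lemma \ref{l:upper}(b), because $Cd\le2w$ and, by \eqref{eq:kappa}, $ad/v\le2\sqrt\kappa$. Likewise, $\gamma d^2\lesssim Qw$.

Let $t\ge1$ be the first state with $W(t)>8Qw$. Lemmas \ref{l:upper}(b) and \ref{l:lower}(a) give
\begin{equation}\label{eq:ht}
h(t)\le\frac{12Ca(t+d)}{W(t)}\lesssim a\Big(1-\rho+\sqrt{\frac w{W(t)}}+\frac w{W(t)}\Big)\lesssim\frac a{\sqrt Q}.
\end{equation}
Define $\chi(z)=QC\eta_t(z)+\gamma(z^+)^2$ and $\sigma=c_0(Qw+P\chi)$, where $c_0$ is a large absolute constant.

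For $x<t$ we have $W(x)\le8Qw$. For $x\le2d$ we have $W(x)\lesssim Qw$ by \eqref{eq:Wq}. For all other $x$, Jensen's inequality gives
\[
P\chi(x)\ge\chi(x-d)\ge\chi(x/2)\ge QCx/8+\gamma x^2/4 .
\]
Hence $\sigma\ge W$.

Next, $\chi(y+z)\le\chi(y)+\chi'(y)z+QC\eta_t(|z|)+\gamma z^2$. As $\chi$ vanishes on the negative axis, $TP\chi(y)=E[\chi(y+\xi)]\le\chi(y)+QCh(t)+\gamma v$. Applying $P$ and using \eqref{eq:ht} proves the drift bound.

Finally, $\sigma(x)\lesssim Q(w+Cx)+\gamma x^2$, and $\av{(1-\mu)Cx}\le w$ by \eqref{eq:cons}. It remains to treat $\gamma x^2$ when $Q=\kappa$. The next state is $\max\{x+\mu A-D,\mu A\}$, and its cube is at most $(x+\mu A-D)^3+D^3+A^3$. Since $\mu a-d\le-a(1-\mu)$, Lemma \ref{l:av} with $\Psi=x^3$ and \eqref{eq:mom} give
\[
a\av{(1-\mu)x^2}\lesssim E[A^2]\av x+E[A^3].
\]
Multiply by $C/v$. We have $E[A^2]/v\le\sqrt\kappa$ and $CE[A^3]/v\le\kappa C\,\mathrm{Var}(A)/a\le4\kappa w$, which completes the proof.
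\end{IEEEproof}

\section{Performance of the Whittle Index Policy}\label{s:perf}
We return to the network and assume (A2) in this section. Number the mBSs so that $w_1\le w_2\le\dots\le w_K$, and put $\Phi=\varphi_1(w_2)$. For a given policy, let $J_i=\av{C_ix_i}$ and $p=\av{1-\mu_1}$. From \eqref{eq:tau},
\begin{equation}\label{eq:comp}
\rho_1C_1\frac{w_2}{C_2}\le\rho_1C_1a+\rho_2C_1\frac m{d_1}\le(\rho_1+\rho_2)w_1 .
\end{equation}

\begin{lemma}\label{l:opt}
$J^*\ge\Phi\ge w_1$.
\end{lemma}
\begin{IEEEproof}
Let $w_i^{(k)}$ be the expected cost that a file incurs in its first $k$ slots when it is alone at mBS $i$, so that $w_i^{(k)}\uparrow w_i$. Other packets can only delay a file, and the decision is independent of the file size and of future capacities. So each slot in which mBS $1$ is not chosen causes an expected cost of at least $\lambda_k=\min_{i\ge2}w_i^{(k)}$ at the other mBSs within the next $k$ slots. The decisions $\mu_1(n)$ form a randomized policy for the MDP of mBS $1$. Hence $J\ge\varphi_1(\lambda_k)$ for every policy. Let $k\to\infty$, and note that $\varphi_1(w_2)\ge\varphi_1(w_1)=w_1$.
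\end{IEEEproof}

\begin{lemma}\label{l:first}
Suppose that a policy chooses mBS $1$ whenever $W_1(x_1)<w_2$, and does not choose it when $W_1(x_1)>w_2$ and $x_2=0$. Then
\[
w_2p\le\Phi,\qquad J_1+w_2p\le(1+\bar\rho+\bar\rho^2)\Phi .
\]
\end{lemma}
\begin{IEEEproof}
Let $f$ be the function $f_{w_2}$ of mBS $1$. When $\mu_1=0$ we have $f\ge w_2$, so \eqref{eq:bal} becomes
\[
J_1+w_2p=\Phi+\Xi,\qquad\Xi=\av{\mu_1(f-w_2)^+}.
\]
Lemma \ref{l:avg}(b),(c) and \eqref{eq:tau} give $(f-w_2)^+\le I_1-w_1\le\rho_1C_1x_1$. In particular $\Xi\le\av{\mu_1I_1}=J_1$, which proves the first claim. Moreover, $\mu_1=1$ and $f>w_2$ together force $x_2>0$. Thus $\Xi\le\rho_1C_1\av{\mu_1x_1\ind{x_2>0}}$.

Consider $\Psi=x_1\tau_2(x_2)$. If $\mu_1=1$, its drift is at most
\[
(x_1+a)P\tau_2(x_2)-x_1\tau_2(x_2)\le-x_1\ind{x_2>0}+\rho_2x_2 .
\]
If $\mu_1=0$, its drift is at most $x_1E[\tau_2(A)]\le(1+\rho_2)x_1$. By \eqref{eq:cons},
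\begin{equation}\label{eq:idle}
\av{\mu_1x_2}\le\av{(1-\mu_2)x_2}\le\frac{pw_2}{C_2},\qquad\av{(1-\mu_1)x_1}\le\frac{(1-p)w_1}{C_1}.
\end{equation}
Lemma \ref{l:av} and \eqref{eq:comp} now give
\[
\Xi\le\big[\rho_2(\rho_1+\rho_2)p+\rho_1(1+\rho_2)(1-p)\big]w_1\le(\bar\rho+\bar\rho^2)\Phi .
\]
\end{IEEEproof}

\begin{remark}\label{r:over}
Consider the policy that chooses mBS $2$ if $W_1(x_1)>w_2$ and $x_2=0$, and mBS $1$ otherwise. By \eqref{eq:cons} its cost is $J_1+w_2p$. So under (A2) it is within a factor $1+\bar\rho+\bar\rho^2$ of optimal, and $\Phi\le J^*\le3\Phi$.
\end{remark}

\begin{theorem}\label{th:main}
Assume (A2). Then the problem is Whittle indexable, and the Whittle index policy has the following properties.
\begin{itemize}
\item[(a)] It costs no more than sending all users to any one mBS, and $J^W\le J^*/(1-\bar\rho)$.
\item[(b)] $J^W\le c\,\min\{\kappa,1/(1-\bar\rho)\}^{1/2}J^*$, where $c$ is an absolute constant.
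\end{itemize}
\end{theorem}
\begin{IEEEproof}
Indexability is Theorem \ref{th:index}. By \eqref{eq:cons}, $J_i=\av{\mu_iI_i}$. When mBS $i$ is chosen, $I_i(x_i)\le W_i(x_i)\le W_j(x_j)$ for every $j$.

(a) For any $j$, it follows that $J^W\le J_j+\av{(1-\mu_j)W_j}$. Substituting \eqref{eq:bal} and using \eqref{eq:between}, we get
\[
J^W\le\varphi_j(\lambda)+\av{(W_j-\lambda)^+}\le S_j+\av{(W_j-\lambda)^+}.
\]
By Lemma \ref{l:upper}(a), $\av{W_j}<\infty$. Letting $\lambda\to\infty$ gives $J^W\le S_j$. In particular, $J^W\le w_1/(1-\rho_1)\le J^*/(1-\rho_1)$.

(b) By the last inequality we may assume $\rho_1\ge1/2$. Let $Q=\min\{\kappa,1/(1-\rho_1)\}\le\bar Q$. By Lemma \ref{l:opt}, it suffices to prove $J^W\lesssim\sqrt Q\,\Phi$.

\textbf{Step 1: mBS $1$.} The Whittle index policy satisfies the hypothesis of Lemma \ref{l:first}. So $J_1\le3\Phi$ and $w_2p\le\Phi$. Let $\sigma$ be the function of Lemma \ref{l:env} for mBS $1$. Then
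\[
\Theta:=\av{(1-\mu_1)\sigma(x_1)}\lesssim Q\Phi .
\]

\textbf{Step 2: mBS $2$.} If $1-\rho_2\ge1/(2\sqrt Q)$, then \eqref{eq:cons} gives $J_2\le w_2p/(1-\rho_2)\le2\sqrt Q\,\Phi$. Otherwise $\rho_2\ge1/2$. We have $\av{\mu_2W_2}\le\av{\mu_2W_1}\le\Theta$. So \eqref{eq:tau}, Lemma \ref{l:lower}(a) and the Cauchy--Schwarz inequality give
\[
J_2\le w_2p+\av{\mu_2C_2x_2}\lesssim\Phi+(1-\rho_2)\Theta+\sqrt{w_2p\,\Theta}\lesssim\sqrt Q\,\Phi .
\]

\textbf{Step 3: all other mBSs.} Let $\nu=1-\mu_1-\mu_2$ and $\Lambda=\min\{W_1(x_1),W_2(x_2)\}$. Then $\sum_{i\ge3}J_i\le\av{\nu\Lambda}$. Put $s=Qw_2$, and for mBS $2$ define $R=(V_s-H)/s$. By Lemma \ref{l:avg}, $R$ is non-decreasing, $0\le R\le\tau_2$, and $(f_s-s)^+\le I_2$. By \eqref{eq:dpe} and \eqref{eq:phi}, the drift of $R(x_2)$ is
\[
\frac{\varphi_2(s)-\min\{s,f_s\}+\mu_2(f_s-I_2)}s\le\frac2{\sqrt Q}-(1-\mu_2)\frac{\min\{s,f_s\}}s .
\]
Now consider the product
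\[
\Psi=(s+\sigma(x_1))\,R(x_2).
\]
If $\mu_1=0$, the first factor cannot increase. It is at least $\max\{s,W_1(x_1)\}$, so \eqref{eq:between} gives $(s+\sigma)\min\{s,f_s\}/s\ge\Lambda$. The drift of $\Psi$ is therefore at most $2(s+\sigma(x_1))/\sqrt Q-\nu\Lambda$.

If $\mu_1=1$, the two queues move independently, and the expected next value of $R$ is at most $\min\{R(x_2),x_2/d_2\}$ by \eqref{eq:tau}. By Lemma \ref{l:env}, the drift of $\Psi$ is then $\lesssim C_1a\sqrt Q\,x_2/d_2\le\sqrt Q\,C_1x_2$.

By \eqref{eq:idle}, \eqref{eq:comp} and $\rho_1\ge1/2$, we have $C_1\av{\mu_1x_2}\le4w_1$. Lemma \ref{l:av} now yields
\[
\av{\nu\Lambda}\lesssim\frac{Qw_2p+\Theta}{\sqrt Q}+\sqrt Q\,w_1\lesssim\sqrt Q\,\Phi .
\]
Adding the three steps proves (b).
\end{IEEEproof}

\begin{remark}
Suppose that users arrive with any positive probability and that their file sizes are uniform on $\{1,\dots,M\}$, $M\ge2$. Then $\kappa\le18M(M+1)/(M-1)^2\le108$. So under (A2), $J^W/J^*$ is bounded by an absolute constant, however close $\bar\rho$ is to one.
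\end{remark}

\section{Tightness of the Guarantee}\label{s:tight}

\begin{theorem}\label{th:tight}
The following networks exist, all with $D_i\sim\mathrm{Bin}(L_i,r_i)$ and $0<r_i<1$.
\begin{itemize}
\item[(a)] For every large even $n$ and $M=n^2$, a network with $K=2$, $L_1=1$ and $L_2=2$, in which $\kappa$ and $1/(1-\bar\rho)$ are of order $M$ and $J^W/J^*\gtrsim M^{1/2}$.
\item[(b)] For every large even $n$ and $M=n^3$, a network with $K=3$ and all $L_i=1$, in which $\kappa$ and $1/(1-\bar\rho)$ are of order $M$ and $J^W/J^*\gtrsim M^{1/3}$.
\item[(c)] For every $\rho_0\in(1,3/2]$, a sequence of networks differing only in $C_3$, with $K=3$, all $L_i=1$, $\bar\rho=\rho_0$ and $\kappa\le38$, along which $J^*$ is bounded and $J^W\to\infty$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Parts (a) and (b) share a construction. Let $\mathcal M=\{M\}$ in (a) and $\mathcal M=\{n^2,M\}$ in (b). Put $\Pr(A=j)=j^{-2}$ for $j\in\mathcal M$, put $\Pr(A=1)=1-2/M-\sum_{j\in\mathcal M}1/j$, and place the remaining mass at $0$. Then $a=1-2/M$, $3/2\le E[A^2]\le3$, and $\kappa$ is of order $M$. Let $r_1=1-1/M$, $C_1=1$ and $C_2=\min\mathcal M$. The other mBSs will be at least as fast as mBS $1$. Thus (A2) holds with $1/(1-\bar\rho)=M-1$, and $C_i/2\le w_i\le5C_i$ by \eqref{eq:tau}.

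To bound $\Phi$, let mBS $1$ accept exactly in states $0$ and $1$. After an accepting slot, its state is at most $1+Z$, where $Z=(A-1)^++1-D_1$. Given $Z$, on average at most $2Z$ rejecting slots follow, each costing at most $1+Z+w_2$. Since $E[Z]\le3/C_2$ and $E[Z^2]\lesssim1$, we get $\Phi\lesssim1$. By Remark \ref{r:over}, $J^*\lesssim1$.

Under the Whittle index policy, Lemma \ref{l:first} gives $\av{\mu_1}\ge1/2$ for large $n$. Let $\mathcal E=\{x_1>3M/4\}$. The drift of $(x_1-3M/4)^+$ is at least $-1$ on $\mathcal E$ and at least $\mu_1/(4M)$ off $\mathcal E$. Using Lemma \ref{l:av} for the first bound below and Lemma \ref{l:lower}(a) for the second,
\begin{equation}\label{eq:E}
\av{\mathbf 1_{\mathcal E}}\gtrsim1/M,\qquad W_1(x)\gtrsim M^2\quad\text{for }x\ge M/2 .
\end{equation}
Below, $\epsilon\le1/20$ is a sufficiently small absolute constant, and $n$ is large.

(a) Let $r_2=(1+1/n)/2$ and $b=\lfloor\epsilon n\rfloor$. Lemma \ref{l:upper}(a) gives $W_2(x)\le2nM(10+x)$. By \eqref{eq:E}, mBS $2$ is therefore chosen whenever $x_1\ge M/2$ and $x_2\le2b+2$.

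Let $\psi(x)$ equal $x^2$ on $[0,b]$, $2b^2-(2b-x)^2$ on $[b,2b]$, and $2b^2$ beyond. Then $0\le\psi'\le2b$ and $|\psi''|\le2$. The variable $\zeta=\min\{A,1\}-D_2\in[-2,1]$ satisfies $E[\zeta]\ge-2/n$ and $E[\zeta^2]\to1/2$. When $x_1\ge M/2$, the drift of $\psi(x_2)$ is bounded as follows.
\begin{itemize}
\item For $x_2=0$ and $x_2=1$, it is at least $1-o(1)$ and $3/4-o(1)$, respectively.
\item For $2\le x_2<b$, it is at least $2x_2E[\zeta]+E[\zeta^2]\ge1/4$.
\item For $b\le x_2\le2b+2$, it is at least $-4\epsilon-E[\zeta^2]\ge-1$.
\item For $x_2>2b+2$, it is $0$.
\end{itemize}
In all cases it is at least $\frac14-\frac54\ind{x_2\ge b}$.

From a state in $\mathcal E$, we have $x_1\ge M/2$ for the next $k=M/4$ slots. Also $0\le\psi\le2b^2\le k/8$. Summing the drifts shows that on average at least $k/10$ of these slots have $x_2\ge b$. Averaging over the starting slot gives $\av{\ind{x_2\ge b}}\ge\av{\mathbf 1_{\mathcal E}}/10$. Hence $J^W\gtrsim C_2b/M=b\gtrsim M^{1/2}$.

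(b) Let $r_2=r_3=r_1$ and $C_3=\epsilon M^2$. By Lemma \ref{l:lower}(a), $W_2(x)\gtrsim M^2$ for $x\ge n^2/2$. So $W_1(x_1)>w_3$ if $x_1\ge M/2$, and $W_2(x_2)>w_3$ if $x_2\ge n^2/2$. Let
\[
\Psi=\min\{(x_1-M/2)^+,(x_2-n^2/2)^+\}+x_3,\qquad q=\av{\ind{\Psi>0}}.
\]
The drift of $\Psi$ is at least $-2$ when $\Psi>0$, and is non-negative when $\Psi=0$. In a state of $\mathcal E$ with $\Psi=0$, mBS $1$ is not chosen. A file of size $n^2$, which arrives with probability $n^{-4}$, then raises $\Psi$ to at least $n^2/2$. Thus $2q\ge(\av{\mathbf 1_{\mathcal E}}-q)/(2n^2)$, and so $q\gtrsim n^{-5}$.

Whenever $\Psi>0$, either $x_3>0$ or mBS $3$ is chosen. Since $J_3=C_3\av{x_3}\ge w_3\av{\mu_3}$, we conclude that $J^W\gtrsim C_3q\gtrsim n=M^{1/3}$.

(c) Let all $r_i=1/2$ and $C_1=C_2=1$. Put $\Pr(A=M)=M^{-3}$ and $\Pr(A=1)=\rho_0/2-M^{-2}$, with the remaining mass at $0$. Then (A1) holds and $a=\rho_0/2$. Also $E[A^3]\le7/4$ and $\mathrm{Var}(A)\ge a(1-a)\ge3/16$, so $\kappa\le38$. Splitting the users between mBSs $1$ and $2$ with a fair coin has a finite cost that does not depend on $C_3$. So $J^*$ is bounded.

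Let $\alpha=(1+\rho_0)/4$ and $\theta=\alpha/(1-\alpha)>1$. Fix $M\ge4$ so large that $\Pr(A\ge1)\ge\alpha$ and $\theta^M>M^{12}$. Then
\[
E[\theta^{-\xi}]\le\frac{1+\theta}2\Big(1-\alpha+\frac\alpha\theta\Big)=1,
\]
and Lemma \ref{l:lower}(b) gives $W_1(x)=W_2(x)\ge a\theta^{x-2}$. For an integer $j\ge1$, choose $C_3$ so that $w_3=a\theta^{jM-2}/2$, and put $k=4(j+1)$.

Suppose that $k$ consecutive slots bring files of size $M$, and that mBS $3$ is empty at the start of each of them and of the following slot. Then mBS $1$ or mBS $2$ admits at least $k/2$ of these files. When it admits its last one, it already holds at least $(k/2-1)M-k\ge jM$ packets. Its index then exceeds $w_3$, which is a contradiction. So every window of $k+1$ slots has expected cost at least $C_3M^{-3k}$, and
\[
J^W\ge\frac{C_3M^{-12(j+1)}}{4j+5}.
\]
Since $C_3$ is proportional to $\theta^{jM}$, this tends to infinity with $j$.
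\end{IEEEproof}

Consider all networks that satisfy (A2) with $\kappa\le\kappa_0$ and $\bar\rho\le\rho_0<1$. By Theorems \ref{th:main}(b) and \ref{th:tight}(a), the supremum of $J^W/J^*$ over this class is of exact order $\min\{\kappa_0,1/(1-\rho_0)\}^{1/2}$, once this minimum exceeds an absolute constant.

\section{Conclusions And Future Work}\label{s:con}
We showed that the hypotheses of the indexability theorem of \cite{nkb} also imply a performance guarantee for the Whittle index policy, uniformly in the number of mBSs and in the holding costs. Over the networks satisfying (A2), the worst-case ratio to the optimum has order $\min\{\kappa,1/(1-\bar\rho)\}^{1/2}$. Above load one the index still exists under (A1), but an expensive additional mBS can make the policy arbitrarily poor. We have not closed the gap between the exponents $1/3$ and $1/2$ for binomial service with a common number of mini-slots, and our upper bounds do not cover $\bar\rho=1$. It would also be of interest to obtain guarantees against policies that observe the file size, and for channels that are correlated over time.

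\end{document}
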